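# Which tensor networks can be obfuscated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product state (MPS) can be rewritten so that its parameters disclose nothing beyond the function it computes. We determine how far this property extends, for polynomial-time procedures that preserve the function exactly and must work for all dimensions and parameters. If one-way functions exist, the rewriting can be done within the same architecture if and only if the graph of the network has no cycles. If the architecture may change, statistical security is achievable if and only if the treewidth is bounded, under a nonuniform nondeterministic exponential time hypothesis. We then exhibit leaks that survive every efficient implementation of a model. Assuming subexponentially secure one-way functions, projected entangled pair states of bond dimension two can carry a message that is invisible to efficient attackers who query exact scores, yet can be read from any circuit that evaluates the model on binary inputs. Assuming pseudorandom functions of logarithmic depth, the same holds for real MPS of bond dimension two when features are binary and queries return only the predicted class. This last result follows from an unconditional reduction: an indistinguishability obfuscator for these classifiers yields one for all circuits of logarithmic depth.

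## 1 Introduction

Publishing a trained model can expose much more than answering queries to it. Many choices of parameters describe the same function, and the choice made during training may record facts about the data. The record may even be deliberate, when the training code comes from someone else [1]. One would like to process the parameters before release so that they are worth no more to an attacker than queries to the model.

Pozas-Kerstjens et al. [2] showed how to do this for matrix product states (MPS), using a canonical form that depends holomorphically on the function computed. Their guarantee has since been applied to clinical models [3], and a unique normal form for MPS is now available over arbitrary fields [4]. For projected entangled pair states (PEPS), Acuaviva et al. [5] proposed sampling among the minimal canonical forms in a gauge orbit. This addresses the gauge freedom, which for normal tensors on large enough lattices is the only freedom [6].

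Ref. [2] closes with two questions. Which other architectures can be protected? And can the equivalence of white and black boxes for MPS lead to the obfuscation of circuits?

We study both questions for *sanitizers*. These are polynomial-time procedures that rewrite any given model, preserving its function exactly while hiding which parameters they received. The first two results classify the graphs that admit one, when bond and physical dimensions are part of the input.

**Theorem 1 (Informal version).** *Under a nonuniform nondeterministic exponential time hypothesis, the networks on a family of graphs have a statistically secure sanitizer if and only if the family has bounded treewidth.*

**Theorem 2 (Informal version).** *If one-way functions exist, the networks on a graph have a sanitizer that keeps the architecture if and only if the graph is a forest. One loop is enough to store data that has no effect on the function and that no efficient reparametrization can erase.*

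The other two results concern the smallest nontrivial bond dimension. In both, the attack is efficient and works against every efficient implementation of the model.

**Theorem 3 (Informal version).** *If subexponentially secure one-way functions exist, a PEPS of bond dimension two can hide a message from efficient attackers with exact score queries, while every circuit that evaluates it on binary inputs reveals the message.*

**Theorem 4 (Informal version).** *For binary features and label-only queries, obfuscating real MPS classifiers of bond dimension two is at least as hard as obfuscating all circuits of logarithmic depth. If pseudorandom functions of that depth exist, these classifiers have the vulnerability of Theorem 3.*

The dimensions in Theorem 4 are those used in the experiments of Ref. [2]. The theorem does not contradict that work, whose black box contains exact scores. It shows that passing from scores to predictions turns a problem of linear algebra into the general problem of obfuscation.

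The closest precedents come from cryptography. Barak et al. [7] constructed unobfuscatable circuits, which we use. Goldwasser and Rothblum [8] obfuscated ordered decision diagrams through their canonical form, and showed that statistical obfuscation of general circuits would collapse the polynomial hierarchy. Boyle et al. [9] ruled out obfuscating 3-CNF formulas by $k$-CNF formulas, assuming one-way functions.

Theorem 1 combines known techniques, credited below. Theorems 2–4 rest on three unconditional constructions that, to our knowledge, are new. The first is a three-site ring all of whose parametrizations solve a given satisfiability problem. The second is a mask that makes queries at arbitrary rational inputs no more useful than binary ones. The third is a read-once product of real $2\times2$ matrices whose sign evaluates a formula and reveals nothing else about it.

Section 2 gives the definitions. Sections 3–6 prove the four theorems in order, and Section 7 discusses their scope.

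## 2 Tensor networks and the obfuscation of their parameters

### 2.1 Architectures and black boxes

An *architecture* consists of a finite simple graph with $N$ sites, a physical dimension $d_v$ for each site, and a bond dimension $b_e$ for each edge. It is always public. The parameters $\theta$ are one tensor per site, with rational entries listed explicitly. Contracting the bonds gives a tensor $M$ and the *score*
$$f_\theta(x)=M\cdot(x_1\otimes\cdots\otimes x_N),\qquad x_v\in\mathbb Q^{d_v}.$$
Paths give MPS and square lattices give PEPS. Ref. [2] encodes a feature $\xi$ as the vector $(1-\xi,\xi)$, so binary features correspond to basis vectors.

The *score box* accepts arbitrary rational vectors and returns $f_\theta(x)$ exactly. A *classifier* is a network with all $d_v=2$ whose scores on binary inputs are nonzero. Its *label box* accepts $z\in\{0,1\}^N$ and returns the sign of the score.

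### 2.2 Sanitizers

A *sanitizer* is a randomized polynomial-time algorithm that receives a network, padded to a public length $\kappa$. Except with probability negligible in $\kappa$, it outputs a description of the same black box, in any fixed format. It is *in place* if it outputs parameters for the original architecture. The black box is the score box unless stated otherwise.

We use three levels of security, each of which implies the next.

- A sanitizer is *simulatable* if its output distribution can be reproduced exactly, in polynomial time, from the architecture, $\kappa$ and the black box.
- It is *statistically secure* if any two inputs with the same architecture, length and black box give outputs at negligible total variation distance.
- It is *computationally secure* if no efficient attacker distinguishes those two outputs with non-negligible advantage. This is indistinguishability obfuscation [7].

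### 2.3 Assumptions

A procedure with unlimited time could output the first description of the right function. Our impossibility results therefore use complexity assumptions, one each.

- **(A1)** For some $\delta>0$, unsatisfiability of 3-CNF formulas with $s$ clauses has no nondeterministic circuits of size $O(2^{\delta s})$. This is a nonuniform nondeterministic form of the exponential time hypothesis [10].
- **(A2)** One-way functions exist.
- **(A3)** For some $c>0$, there is a one-way function that circuits of size $2^{\kappa^c}$ cannot invert with probability $2^{-\kappa^c}$. By Refs. [11, 12], there are then pseudorandom functions, with keys of length polynomial in $m$, that fool circuits of size $2^{O(m)}$.
- **(A4)** There are pseudorandom functions in $\mathsf{NC}^1$, the class of circuits of logarithmic depth and fan-in two. This follows from the decisional Diffie–Hellman assumption [13].

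## 3 Privacy from bounded treewidth

A tree decomposition of a graph is a tree whose nodes carry sets of sites, called bags. Each site and each edge lies in some bag, and the bags containing a given site form a subtree. The treewidth is at most $w$ if all bags can be taken of size at most $w+1$.

The positive half of the next theorem combines skeleton decompositions [14, 15] with contraction along a tree [16]; see also Ref. [17] on converting networks into trees. The negative half combines the argument of Ref. [8] with the use of grid minors in Ref. [18].

**Theorem 1.** *Let $\mathcal G$ be a family of graphs, and consider networks on its members with arbitrary dimensions.*

*(a) If $\mathcal G$ has bounded treewidth, there is a simulatable sanitizer. If $\mathcal G$ consists of forests, it can be taken in place.*

*(b) If $\mathcal G$ has unbounded treewidth and (A1) holds, there is no statistically secure sanitizer.*

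*Proof.* (a) Suppose we have a rooted tree in which each site is assigned to its own node, with some nodes possibly unassigned. Let $S_t$ be the set of sites in the subtree at $t$. Let $U_t$ be the span of the functions $x_{S_t}\mapsto f(x_{S_t},y)$, where $y$ runs over inputs for the other sites. Suppose also that the architecture provides bounds $\dim U_t\le b_t$.

For each non-root $t$, draw $b_t$ inputs for $S_t$ and $b_t$ inputs for its complement, with coordinates uniform in $\{1,\dots,H\}$. Query all pairs. The leading minor of order $\dim U_t$ of the resulting matrix is a nonzero polynomial of degree at most $Nb_t$ in the coordinates. Take $H=2^\kappa N\sum_t b_t$. By the Schwartz–Zippel lemma, all the matrices have rank $\dim U_t$ except with probability $2^{-\kappa}$.

Choose a maximal nonsingular submatrix $L_t$, with rows $I_t$ and columns $J_t$. The functions $\phi_{t,j}=f(\cdot,j)$, for $j\in J_t$, are then a basis of $U_t$. At the root, use the single function $f$.

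Let $c_1,\dots,c_k$ be the children of $t$. As a function of $x_{S_{c_i}}$ alone, $\phi_{t,j}$ belongs to $U_{c_i}$. Hence
$$\phi_{t,j}=\sum_{s,j_1,\dots,j_k}[A_t]^{\,j}_{s,j_1,\dots,j_k}\,(x_t)_s\,\phi_{c_1,j_1}\cdots\phi_{c_k,j_k},$$
where the factor $(x_t)_s$ is omitted if $t$ has no site. To find $A_t$, evaluate the left side at basis vectors $x_t$ and at the points of $I_{c_1}\times\dots\times I_{c_k}$, and apply the inverses of the $L_{c_i}$. The tensors $A_t$ form a tree network for $f$, obtained from queries alone.

For a forest, use the graph itself, with its components joined by bonds of dimension one. The bounds $b_t$ are the original bond dimensions, and padding with zeros restores the architecture.

For treewidth at most $w$, compute a tree decomposition [19]. After duplicating bags, every node has at most two children, and every site is assigned to its own node whose bag contains it. Each edge leaving $S_t$ then has an endpoint in the bag of $t$. If no tensor has more than $n$ entries, the product of the dimensions of these edges is at most $n^{w+1}$, and we take this as $b_t$.

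In both cases the algorithm runs in polynomial time. The sanitizer answers the queries itself, in polynomial time, by contracting from the leaves to the root. The simulator sends the same queries to the score box.

(b) Fix $k$. Split the $s$ clauses of a 3-CNF formula into $k$ groups of at most $\lceil s/k\rceil$ clauses, and put $D=2^{3\lceil s/k\rceil}$. Build a network of bond dimension $D$ on the $k\times k$ grid. One index is copied along row $i$, and it encodes an assignment of the variables of group $i$. Similarly, column $j$ carries an assignment of the variables of group $j$. The entry at $(i,j)$ is one if both assignments satisfy their groups and agree on common variables, and zero otherwise. With physical dimensions one, the network vanishes exactly when the formula is unsatisfiable.

By the grid minor theorem [20], some graph $G_k\in\mathcal G$ has this grid as a minor. That is, it has disjoint connected sets of sites, one for each grid site, with an edge between the sets of any two neighbours. Place each tensor in its set and route its at most four legs to those edges. Give all unused edges dimension one. Each site meets at most eight wire ends, so the network has $O(D^8)$ entries, with a constant depending only on $k$.

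Apply the sanitizer to this network and to the all-zero network of the same architecture. Their output distributions are at distance $o(1)$ if the formula is unsatisfiable, and $1-o(1)$ otherwise.

Deciding whether two sampling circuits are at distance at most $1/3$ or at least $2/3$ is a problem in $\mathsf{AM}\cap\mathsf{coAM}$ [21]. Both cases therefore have nondeterministic circuits of polynomial size. So unsatisfiability has nondeterministic circuits of size $O(2^{Cs/k})$, with $C$ independent of $k$. For large $k$ this contradicts (A1). ∎

Part (a) gives the guarantee of Ref. [2] a complexity-theoretic form, with no exceptional set of parameters. For graphs with loops, however, it changes the architecture.

## 4 Indelible information in networks with a loop

We now show that this change cannot be avoided. The reason is that a loop can have many parametrizations of one function, with no efficient way to get from one to another.

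**Lemma 1.** *Given a circuit $V$ of NAND gates, one can compute in polynomial time a tensor $T_V$ and an architecture on the triangle with the following properties. Any satisfying input of $V$ yields parameters representing $T_V$. Conversely, any parameters of this architecture representing $T_V$ yield a satisfying input. Both conversions take polynomial time.*

*Proof.* Number the wires of $V$ by $1,\dots,n$. Put $p=n+2$, and index the coordinates of $\mathbb Q^p$ by $*,0,1,\dots,n$. Consider the following linear conditions on a $p\times p$ matrix $K$:

- every entry of row $*$ and of column $*$ is zero;
- $K_{00}=1$, and $K_{ii}-K_{0i}=K_{ii}-K_{i0}=0$ for each wire $i$;
- $K_{0l}+K_{ij}=1$ for each gate $l=\mathrm{NAND}(i,j)$;
- $K_{0l}=1$ for the output wire $l$.

Write them as $Z_0(K)=c$, where the linear map $Z_0$ lists the left-hand sides. A solution of rank one satisfies $K_{ij}=K_{i0}K_{0j}$. The solutions of rank at most one are therefore exactly the matrices $zz^T$, where $z=(0,1,z_1,\dots,z_n)$ lists the wire values of an accepting computation.

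Put $R=2p^2$. We view a tensor with three legs as a vector-valued bilinear map, and define
$$T_V\big((a,a'),(b,b')\big)=Z_0(ab)+a'b'c,$$
for $a\in\mathbb Q^{p\times R}$, $b\in\mathbb Q^{R\times p}$ and scalars $a',b'$. The bond dimensions are $p$, $R+1$ and $p$. Parameters representing $T_V$ are thus linear maps $X,Y,Z$, where $X$ takes values in $\mathbb Q^{p\times(R+1)}$ and $Y$ in $\mathbb Q^{(R+1)\times p}$, such that
$$Z\big(X(a,a')\,Y(b,b')\big)=Z_0(ab)+a'b'c.\tag{1}$$
Given an accepting $z$, we satisfy (1) by appending the column $a'z$ to $a$, appending the row $b'z^T$ to $b$, and taking $Z=Z_0$.

For the converse, suppose that (1) holds. We first show that $Z$ equals $Z_0$ up to gauge.

Since $Z_0$ lists column $*$ of $ab$, the map $a\mapsto X(a,0)$ is injective, and its image has codimension $p$. The vectors $w\in\mathbb Q^{R+1}$ such that $uw^T$ lies in this image for every $u\in\mathbb Q^p$ form a subspace of codimension at most $p^2$. Likewise, the vectors $w'$ such that every $w'v^T$ has the form $Y(b,0)$ form a subspace of codimension at most $p^2$. As $R+1>2p^2$, we can choose such vectors with $w^Tw'=1$.

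For $s=1,\dots,R$, define $p\times p$ matrices $P_s,Q_s,P'_s,Q'_s$ by
$$uw^T=X\Big(\sum_sP_su\,e_s^T,\,0\Big),\qquad w'v^T=Y\Big(\sum_se_s(Q_sv)^T,\,0\Big),$$
$$P'_su=X(ue_s^T,0)\,w',\qquad (Q'_sv)^T=w^T\,Y(e_sv^T,0).$$
Equation (1) gives, for all $u$ and $v$,
$$Z\big(u(Q'_sv)^T\big)=Z_0(P_su\,v^T),\qquad Z(P'_su\,v^T)=Z_0\big(u(Q_sv)^T\big).\tag{2}$$
Combining the two identities,
$$Z_0(P_sP'_su\,v^T)=Z_0\big(u(Q_sQ'_sv)^T\big).$$
Compare column $*$ on both sides with $v=e_*$, and then row $*$ with $u=e_*$. This shows that $P_sP'_s=Q_sQ'_s=\gamma_s\mathbb 1$ for a scalar $\gamma_s$.

Also $\sum_sP'_sP_su=uw^Tw'=u$, so taking traces gives $\sum_s\gamma_s=1$. Choose $s$ with $\gamma_s\ne0$. Then $P_s$ and $Q'_s$ are invertible, and by (2),
$$Z(K)=Z_0\big(P_sK(Q'_s)^{-T}\big).$$
Absorbing these two matrices into $X$ and $Y$, we may assume that $Z=Z_0$.

Now $K=X(0,1)Y(0,1)$ satisfies $Z_0(K)=c$, and it remains to bound its rank. Let $F$ be the $R\times(R+1)$ matrix whose row $s$ is row $*$ of $X(e_*e_s^T,0)$. By the $(*,*)$ entry in (1), $F$ sends column $*$ of $Y(e_te_*^T,0)$ to $e_t$. So $F$ has rank $R$. By row $*$ in (1), $F\,Y(0,1)=0$. Thus $Y(0,1)$, and hence $K$, has rank at most one, and row $0$ of $K$ lists an accepting computation. Every step is linear algebra of polynomial size. ∎

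The same argument works with complex entries. We apply the lemma to the verification circuit of Lamport's signature scheme [22]. The tensor plays the role of the public key, and its parametrization that of a signed message.

**Theorem 2.** *Assume (A2), and let $G$ be a graph with a cycle. There are polynomial-time algorithms that embed a message $\mu\in\{0,1\}^\kappa$ in a random network on $G$ and read it back, such that:*

*(a) the joint distribution of the architecture and the score function does not depend on $\mu$;*

*(b) every efficient algorithm given the network has only negligible probability of producing parameters with the same architecture and scores from which the reader fails to recover $\mu$.*

*Consequently, the networks on a graph have a computationally secure in-place sanitizer if and only if the graph is a forest.*

*Proof.* Let $h$ be one-way. Draw strings $s_{i,0},s_{i,1}\in\{0,1\}^\kappa$ for $i\le\kappa$, and put $y_{i,b}=h(s_{i,b})$. Let $V$ accept $(\mu',s'_1,\dots,s'_\kappa)$ if $h(s'_i)=y_{i,\mu'_i}$ for all $i$. Apply Lemma 1 to the satisfying input $(\mu,s_{1,\mu_1},\dots,s_{\kappa,\mu_\kappa})$.

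Place the three tensors on a cycle of $G$ and join them by identity matrices along its arcs. Give dimension one to all other bonds and physical legs. The circuit $V$ does not depend on $\mu$, which proves (a).

The reader contracts the network back to a triangle, extracts a satisfying input by Lemma 1, and outputs its part $\mu'$. If $\mu'_i\neq\mu_i$, it has found a preimage of $y_{i,1-\mu_i}$. The embedding never uses $s_{i,1-\mu_i}$ except through its image. We can therefore plant an inversion challenge there, for a random $i$. An algorithm violating (b) with probability $\epsilon$ then inverts $h$ with probability at least $\epsilon/\kappa$.

Finally, embed two different messages using the same strings. The resulting networks have the same architecture and scores, and by (b) the reader distinguishes their images under any in-place sanitizer. Forests are covered by Theorem 1(a). ∎

For a ring, one can remove the message by opening the loop, which at most squares the bond dimension. We turn next to messages that survive a change of architecture too.

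## 5 A privacy vulnerability in PEPS

Following Ref. [7], call a class of models *unobfuscatable* relative to a black box if there is an efficient randomized embedding of messages $\mu\in\{0,1\}^\kappa$ into models, with architecture depending only on $\kappa$, such that:

- no efficient attacker with the black box distinguishes any two messages with non-negligible advantage;
- the answers of the black box on binary inputs are computed by a circuit of polynomial size;
- a polynomial-time reader recovers $\mu$ from every Boolean circuit that computes those answers.

Our starting point is the construction of Barak et al. Appendix A proves it in the form we need.

**Lemma 2 [7].** *For each $\mu\in\{0,1\}^\kappa$ there is a function $\Phi:\{0,1\}^m\to\{0,1\}$, with $\kappa\le m\le\mathrm{poly}(\kappa)$, defined from $\mu$, some random strings and two auxiliary functions. It has a circuit of logarithmic depth with at most two layers of calls to those functions. Moreover:*

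*(a) for any choice of the strings and functions, $\mu$ can be computed in polynomial time from any circuit for $\Phi$;*

*(b) if the auxiliary functions are uniformly random, an algorithm with $q$ queries to $\Phi$ and unlimited time distinguishes two messages with advantage $O((q+\kappa)^22^{-\kappa})$.*

Writing $\Phi$ as a PEPS is not enough. Its security depends on a special input being hard to find. A score query can sum over an entire subcube, so bisection locates that input. This is the extra power of algebraic oracles studied in Ref. [23].

We remove this power by placing $\Phi$ on the diagonal of a noisy matrix. Put $n=2^m$ and $B=n^3$. Let $\Gamma$ be the $n\times n$ matrix with $\Gamma_{xx}=\Phi(x)$ and with independent off-diagonal entries, uniform in $\{1,\dots,B\}$.

**Lemma 3.** *Let $\Phi:\{0,1\}^m\to\{0,1\}$ be arbitrary. Suppose an algorithm adaptively requests $q$ values $u^T\Gamma v$, where $u,v\in\mathbb Z^n$ have entries of absolute value at most $2^q$. Its view can be simulated, in unlimited time and up to total variation distance $6q/n$, with $q(q+m+2)$ queries to $\Phi$.*

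The noise does not depend on $q$, so the attacker may use far more digits of precision than the model has.

*Proof.* Fix the coins of the algorithm. Given its first $i$ queries, with left vectors $u_1,\dots,u_i$, call $x$ *exposed* if there is no $w\in\{-1,0,1\}^n$ with
$$w_x=1,\qquad u_1^Tw=\dots=u_i^Tw=0.$$
The exposed set grows with $i$. Distinct subsets $S$ of it have distinct sums $\sum_{x\in S}(u_1(x),\dots,u_i(x))$, since otherwise the difference of their indicator vectors, up to sign, would be such a $w$. There are at most $(2^{q+1}n+1)^q$ possible sums. Hence at most $q(q+m+2)$ points are ever exposed.

Let $t$ be a sequence of $i$ answers. Its first $i-1$ answers determine the first $i$ queries. Let $\Phi_t$ equal $\Phi$ on the points these queries expose, and zero elsewhere. For each unexposed $x$, choose a vector $w$ as above, and let $(\Phi_t(x)-\Phi(x))w$ be column $x$ of a matrix $\Delta_t$. Let its other columns vanish. Then $\Delta_t$ has entries in $\{-1,0,1\}$ and diagonal $\Phi_t-\Phi$. A matrix $\Gamma$ produces the answers $t$ if and only if $\Gamma+\Delta_t$ does.

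Let $P(t)$ be the number of matrices producing $t$ that have diagonal $\Phi$ and other entries in $\{1,\dots,B\}$, divided by $B^{n^2-n}$. Define $P'(t)$ in the same way with diagonal $\Phi_t$. Define $P^-(t)$ and $P^+(t)$ with diagonal $\Phi$ and the ranges $\{2,\dots,B-1\}$ and $\{0,\dots,B+1\}$, keeping the same denominator. Translation by $\pm\Delta_t$ shows that $P'(t)$, like $P(t)$, lies between $P^-(t)$ and $P^+(t)$. Therefore
$$\sum_t|P(t)-P'(t)|\le\Big(1+\frac2B\Big)^{n^2}-\Big(1-\frac2B\Big)^{n^2}\le\frac6n.\tag{3}$$

At step $i$, the simulator reads $\Phi$ at the newly exposed points. It samples the next answer with probability proportional to $P'$ among the extensions of the previous answers, and arbitrarily if all those weights vanish.

For nonnegative vectors $a$ and $a'$, the total variation distance between their normalizations is at most $\|a-a'\|_1/\|a\|_1$. By (3), the error at step $i$, averaged over the true distribution of the previous answers, is thus at most $6/n$. Coupling the two processes step by step gives the bound $6q/n$. ∎

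**Theorem 3.** *Under (A3), PEPS on the square lattice with bond and physical dimensions two are unobfuscatable relative to the score box.*

*Proof.* Take $\Phi$ from Lemma 2 and form $\Gamma$. Generate the auxiliary functions and the off-diagonal entries with independent pseudorandom functions that fool circuits of size $2^{O(m)}$. A circuit of polynomial size then computes the binary digits of $\Gamma_{xx'}$ from $(x,x')$.

Draw this circuit on a square lattice of polynomial size, with each wire a bond of dimension two. Gates, copies, bends and crossings are tensors with entries zero or one, and unused bonds are pinned to zero. Each of the $2m$ input sites copies its physical index onto a wire. The other tensors do not depend on their physical index. Feed the output digits $g_j$ into a row of matrices
$$\begin{pmatrix}1&2^jg_j\\0&1\end{pmatrix},$$
and take the upper right entry of their product.

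On binary inputs this PEPS has score $\Gamma_{xx'}$. Any circuit for these scores gives a circuit for $\Phi$ by setting $x'=x$, and Lemma 2(a) recovers $\mu$.

On general inputs, multilinearity shows that the score is a known multiple of $u^T\Gamma v$, where $u$ and $v$ are tensor products of input vectors. After clearing denominators, a polynomial-time attacker satisfies the hypothesis of Lemma 3 with $q=\mathrm{poly}(\kappa)$.

Tabulating $\Gamma$ and running the attacker takes a circuit of size $2^{O(m)}$. Replacing all pseudorandom functions by random ones therefore changes the attacker's acceptance probability negligibly. After this replacement, Lemma 3 simulates the attacker with polynomially many queries to $\Phi$, and Lemma 2(b) shows that its advantage is negligible. ∎

## 6 Obfuscation of circuits from MPS classifiers

By Theorem 1(a), MPS have no such vulnerability relative to exact scores. A deployed classifier, however, often reports only its prediction. At bond dimension one this is harmless: the labels form a parity function or its negation, which $N+1$ queries determine. We show that bond dimension two already contains the general case.

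Products of small matrices can evaluate formulas if each variable may be read many times [24]. There are versions for free groups [25] and approximate versions for $2\times2$ matrices [26]. An MPS reads each feature once, so one supplies many copies of the input, as in Ref. [27]. The difficulty is that an attacker can supply inconsistent copies and learn about the formula from the answers. Wider matrix programs can devote separate dimensions to a consistency check, as in Ref. [28]. Here the check and the computation must share the same two dimensions.

A *formula of depth $k$* will mean a complete binary tree of NAND gates whose leaves are $0$, $1$, $x_i$ or $1-x_i$. Every $\mathsf{NC}^1$ circuit unfolds into such a formula of logarithmic depth.

**Lemma 4.** *A formula $C$ of depth $k$ in $m$ variables can be converted, in time $\mathrm{poly}(m,2^k)$, into an MPS classifier with rational entries and bond dimension two, whose length depends only on $m$ and $k$. Its score at $(x,x,\dots,x)$ is positive exactly when $C(x)=1$. Its label at every other binary input $z$ is computable in time $\mathrm{poly}(m,2^k)$ from $m$, $k$ and $z$ alone.*

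*Proof.* Write
$$E_+(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad E_-(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix},\qquad D(\lambda)=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix}.$$

*Step 1: computing near the identity.* In the free group on $a$ and $b$, define
$$g_0=a,\qquad g_{r+1}=[g_r,\;c_rg_rc_r^{-1}],$$
where $c_r\in\{a,b\}$ does not commute with $g_r$. Such a letter exists when $g_r\ne1$. In a free group, an element $g\neq1$ commutes with $cgc^{-1}$ only if it commutes with $c$. So every $g_r$ is nontrivial.

To a leaf $\ell$ assign the word $a^{\ell(x)}$. Suppose that the words $P$ and $Q$ of two subformulas of depth $r$ equal $g_r$ when the subformula is true and $1$ when it is false. Then
$$[P,\;c_rQc_r^{-1}]^{-1}\,g_{r+1}$$
has the same property for their NAND, with $g_{r+1}$ in place of $g_r$. Substituting $a=E_+(\epsilon)$ and $b=E_-(\epsilon)$, and writing $g$ for the matrix of $g_k$, we obtain
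$$\prod_{t=1}^LE_{\sigma_t}\big(\epsilon\,\ell_t(x)\big)=g^{C(x)}.\tag{4}$$
Here $L\le16^k$ and the signs $\sigma_t$ depend only on $k$. Each $\ell_t$ is a function of one variable with values in $\{-1,0,1\}$.

Put
$$N=m\big(L(m+2)+1\big),\qquad\epsilon=2^{-3N-10}.$$
Each entry of $g-\mathbb 1$ is an integer polynomial in $\epsilon$ whose coefficients have absolute sum at most $2^L$. These polynomials are not all zero, since $E_+(2)$ and $E_-(2)$ generate a free group [29]. Such a nonzero polynomial has no root in $(0,2^{-L})$, because there its lowest term dominates. Thus $g\neq\mathbb 1$. As $g$ has determinant one and is close to $\mathbb 1$, it is not a scalar matrix.

*Step 2: checking consistency.* Divide the $N$ sites into rounds of $m$ sites. Group these into $L$ blocks of $m+2$ rounds, followed by a final round. Call $z$ *consistent* if all its rounds are equal. Put $\rho_j=(1+4^{-j})^{\sigma_t}$ for $j$ in block $t$, and $\rho_j=1$ in the final round and for $j\le0$.

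The matrices of the MPS are
$$A_j(z_j)=D\big((\rho_j/\rho_{j-m})^{z_j}\big)\,E_{\sigma(j)}\big(h_j(z_j)\big).$$
Here $\sigma(j)$ is the sign of the block containing $j$, taken as $+$ in the final round. The functions $h_j$ are chosen in Step 3. Using $D(\lambda)E_\pm(t)=E_\pm(\lambda^{\pm1}t)D(\lambda)$, we get
$$\prod_{j=1}^NA_j(z_j)=W(z)\,D(\Lambda_N),\qquad W(z)=\prod_{j=1}^NE_{\sigma(j)}\big(\Lambda_j^{\sigma(j)}h_j(z_j)\big),$$
where
$$\Lambda_j=\prod_{1\le i\le j-m}\rho_i^{\,z_i-z_{i+m}}\prod_{\max(0,j-m)<i\le j}\rho_i^{\,z_i}.\tag{5}$$

For every $z$ we have $|\ln\Lambda_j|\le\sum_i4^{-i}\le1/3$. For consistent $z$ we have $\Lambda_N=1$. Otherwise, let $i$ be the first index with $z_i\ne z_{i+m}$. Its contribution to $\ln\Lambda_N$ has absolute value at least $\frac78\,4^{-i}$, while the later ones total at most $\frac13\,4^{-i}$. Consequently
$$|\Lambda_N-1|\ge\tfrac14\,4^{-N}\qquad\text{for inconsistent }z.\tag{6}$$

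*Step 3: separating the computation from the check.* The factors $\Lambda_j$ distort the matrices in $W(z)$. We cancel the distortion exactly, by interpolation.

Fix a block $t$. Let $j_0,\dots,j_m$ be the sites in its last $m+1$ rounds that read the variable of $\ell_t$, and put $\nu_r=4^{-j_r}$. If $z=(x,\dots,x)$, then (5) gives $\Lambda_{j_r}^{\sigma_t}=Q_x(\nu_r)$, where
$$Q_x(\nu)=\prod_{i=0}^{m-1}(1+4^i\nu)^{z_{j_0-i}}.$$
This polynomial has degree at most $m$, and $Q_x(0)=1$ for every $x$. Lagrange interpolation at zero gives
$$\sum_{r=0}^m\omega_r\,Q_x(\nu_r)=1,\qquad\omega_r=\prod_{r'\ne r}\frac1{1-\nu_r/\nu_{r'}}.$$
The coefficients do not depend on $x$, and $|\omega_r|\le\prod_{i\ge1}(1-4^{-i})^{-1}\le3/2$.

Set $h_{j_r}=\epsilon\,\omega_r\ell_t$, and set $h_j=0$ at all remaining sites. Matrices $E_{\sigma_t}$ multiply by adding their arguments, so on a consistent input block $t$ contributes exactly $E_{\sigma_t}(\epsilon\ell_t(x))$. By (4),
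$$W(x,\dots,x)=g^{C(x)}.$$
On an arbitrary binary input, each argument in $W(z)$ has absolute value at most $3\epsilon$. Hence, in operator norm,
$$\|W(z)-\mathbb 1\|\le(1+3\epsilon)^N-1\le\delta:=6N\epsilon.$$
The same bound holds for $\|g-\mathbb 1\|$.

*Step 4: the boundary vectors.* Since $g$ is not scalar, there is $y\in\{1,2,3\}$ such that $(y,1)$ is not a left eigenvector of $g$. Then $(y,1)g$ is a positive multiple of $(y',1)$, with $0<|y'-y|\le32\delta$. Put $\tau=(y+y')/2$ and $s=\operatorname{sign}(y'-y)$. Define
$$f(z)=s\,(y,1)\,A_1(z_1)\cdots A_N(z_N)\begin{pmatrix}1\\-\tau\end{pmatrix}=s\,(\Lambda_Nw_1-\tau w_2),$$
where $(w_1,w_2)=(y,1)W(z)$.

On a consistent input the score is $s(y-\tau)<0$ if $C(x)=0$, and $s\,w_2(y'-\tau)>0$ if $C(x)=1$.

On every binary input, $|w_1-y|$ and $|w_2-1|$ are at most $4\delta$, and $|\tau-y|\le16\delta$. It follows that
$$|f(z)-s\,y\,(\Lambda_N-1)|\le40\delta<\tfrac14\,4^{-N}.$$
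By (6), an inconsistent input has nonzero score and label $s\operatorname{sign}(\Lambda_N-1)$. Neither $s$ nor $\Lambda_N$ depends on $C$. All numbers used are rationals of polynomial length, computable in polynomial time. ∎

**Theorem 4.** *Consider real MPS classifiers of bond dimension two, relative to the label box.*

*(a) A computationally secure sanitizer for them that outputs circuits yields an indistinguishability obfuscator for $\mathsf{NC}^1$.*

*(b) Under (A4), they are unobfuscatable.*

*Proof.* (a) Given a formula, apply Lemma 4, pad to a length depending only on $m$ and $k$, and sanitize. Feed the resulting circuit with repeated copies of the input. Equivalent formulas of the same depth give classifiers with the same label at every binary input, so the outputs are indistinguishable.

(b) Instantiate Lemma 2 with pseudorandom functions in $\mathsf{NC}^1$, and apply Lemma 4 to $\Phi$. The labels have circuits of polynomial size, by exact matrix multiplication. Any circuit for the labels gives a circuit for $\Phi$, and hence $\mu$. A label query can be answered efficiently with at most one query to $\Phi$. By pseudorandomness and Lemma 2(b), efficient attackers have negligible advantage. ∎

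Obfuscation of $\mathsf{NC}^1$ extends to all polynomial-size circuits, given leveled fully homomorphic encryption with decryption in $\mathsf{NC}^1$ [30]. Under that assumption, sanitizing these classifiers is therefore equivalent to general indistinguishability obfuscation.

Since no score in Lemma 4 vanishes, the labels are constant on an open set of parameters. Discarding a set of measure zero, as in Ref. [2], does not remove the vulnerability. Neither does any canonical form, since it still computes the same labels.

The scores in Lemma 4 can be exponentially small. This is needed only to keep the bond dimension at two. Indeed, Barrington's theorem [24] gives a score $P(z)\in\{-1,1\}$, built from $5\times5$ permutation matrices, that evaluates $C$ on repeated inputs. Let $\partial z=(z_j\oplus z_{j+m})_j$. By Ref. [31], one can construct a multiset $S$ of $O(N)$ binary vectors on which every nontrivial parity has bias at most $1/2$. The score
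$$P(z)-4+\frac4{|S|}\sum_{a\in S}(-1)^{a\cdot\partial z}$$
equals $P(z)$ on consistent inputs and lies in $[-7,-1]$ on all others. So Theorem 4 also holds for MPS of bond dimension $O(N)$ built from signed permutation matrices, with all scores on binary inputs between $1$ and $7$ in absolute value.

## 7 Discussion

Under the stated assumptions, the guarantee found in Ref. [2] has precise limits. With exact scores, it extends to all forests within the same architecture, and to bounded treewidth after a change of architecture. It fails for PEPS of bond dimension two. With labels on binary features, it fails for MPS of bond dimension two. The connection to circuit obfuscation anticipated in that work appears in this last setting, where MPS classifiers are universal for circuits of logarithmic depth.

All our impossibility results are asymptotic and concern parameters chosen adversarially. They rule out guarantees that hold however the model was trained. They do not show that ordinary gradient descent produces such parameters. In particular, Theorems 1–3 are compatible with procedures that work for generic tensors and exact scores [5, 6]. It remains open whether natural training algorithms can leave information that is equally hard to remove.

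We have also required sanitizers to preserve the black box exactly, which is the feature that separates them from defenses that add noise. It would be useful to know how much accuracy must be given up to escape Theorems 3 and 4. For rings there is a similar question about size. Keeping the bond dimensions is impossible and squaring them suffices, but we do not know the smallest increase that works.

Finally, Theorem 4(a) can be read constructively. To obfuscate all circuits of logarithmic depth, it is enough to obfuscate the sign of one entry of a read-once product of real $2\times2$ matrices. Whether this target admits a simpler obfuscator than general circuits do is a question for future work.

## Appendix A: The attack of Barak et al.

We prove Lemma 2. The construction and its analysis are those of Ref. [7].

Draw $\alpha,\beta,r_1,\dots,r_\kappa\in\{0,1\}^\kappa$ uniformly. The auxiliary functions are $R:\{0,1\}^\kappa\to\{0,1\}$ and $R':\{0,1\}^{2\kappa+2}\to\{0,1\}^\kappa$. The encryption of a bit $b$ with nonce $r$ is $(r,b\oplus R(r))$, and the decryption of $(r,e)$ is $e\oplus R(r)$. Consider a function with four modes:

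1. On input $x$, return $\beta$ if $x=\alpha$, and zeros otherwise.
2. Return encryptions of the bits of $\alpha$, with nonces $r_1,\dots,r_\kappa$.
3. On ciphertexts $c$ and $c'$, return the encryption of the NAND of their decryptions, with nonce $R'(c,c')$.
4. On $\kappa$ ciphertexts, return $\mu$ if they decrypt to $\beta$, and zeros otherwise.

An input of $\Phi$ specifies a mode, an argument and the position of one output bit. The claims about length and depth follow from the definition.

For (a), restrict the given circuit to mode 1 and rewrite it with NAND gates. Obtain the encrypted bits of $\alpha$ from mode 2. Evaluate the restricted circuit on them, gate by gate, using mode 3. The result is an encryption of $\beta$, on which mode 4 returns $\mu$.

For (b), let each query return the whole output of its mode. Consider the experiment in which modes 1 and 4 always return zeros. It does not depend on $\mu$. It agrees with the real experiment until the algorithm submits $\alpha$ to mode 1 or an encryption of $\beta$ to mode 4. In this experiment $\beta$ is independent of everything else, so the second event has probability at most $q2^{-\kappa}$.

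For the first event, sample $R$ and $R'$ only when needed. Each new ciphertext returned by modes 2 and 3 has a uniform nonce. Unless that nonce has already appeared in those modes, its value under $R$ is fresh, and the whole ciphertext is uniform. Such a repetition has probability at most $(\kappa+3q)^22^{-\kappa}$. Up to this error, the view is independent of $\alpha$, which is then submitted with probability at most $q2^{-\kappa}$. Adding the three bounds proves (b). ∎
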